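# Cross-Validated Linear Shrinkage of Large Covariance Matrices in Factor Models: Upper and Lower Bounds on the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear shrinkage estimation of a $p\times p$ covariance matrix from $N$ i.i.d. observations with $q$ observed factors. Ikeda and Kubokawa (2015) approximated the risk of a doubly weighted estimator with nonrandom weights, assuming normality and bounded $q$. We choose the weights by cross-validation and bound the regret, namely the excess of the normalized Frobenius risk over that of the best weights in a fixed box. Normality is replaced by moment bounds on linear combinations, and $q$ may be a small multiple of $N$.

Suppose that the variances are bounded in mean square, that the residual covariance matrix satisfies a trace bound, and that the average residual variance is bounded away from zero. With eight moments, the regret is $O(p/N^2)$ for $p\ge N$, whether the loadings are sparse or dense. When $N$ and $p/N$ are large, no estimator has a smaller order of worst-case regret, even for normal data. With four moments we obtain weaker oracle inequalities which allow a separate weight for every factor.

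*Key words and phrases:* Covariance matrix, cross-validation, factor model, high dimension, linear shrinkage, minimax regret, non-normal distribution, oracle inequality.

## 1 Introduction

When the dimension is comparable with the sample size, the sample covariance matrix is commonly shrunk toward a structured target. The best amount of shrinkage depends on unknown parameters. What matters in practice is therefore the risk that remains after the weights have been estimated.

Ledoit and Wolf (2004) showed that this estimation is asymptotically free for a spherical target, under conditions which exclude pervasive factors. Bodnar, Gupta and Parolya (2014) and Oriol (2024) treated nonrandom targets. Ikeda, Kubokawa and Srivastava (2016) and Lewis (2026) studied a single weight for non-normal data, and Thornton (2026) gave an oracle inequality for targets defined by group symmetry. Ledoit and Wolf (2003) used a one-factor target with fixed dimension. Tong *et al.* (2018) proposed leave-one-out cross-validation for shrinkage weights. Boileau *et al.* (2023) proved an oracle inequality for cross-validated selection among general covariance estimators with bounded data. In our normalization its remainder is at least of order $p/N$, the order of the whole risk of the sample covariance matrix.

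To describe the problem, let $(y_i,x_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,N$, be i.i.d. Let $\Sigma=\mathrm{Cov}(y_i)\neq0$, let $\mathrm{Cov}(x_i)$ be nonsingular, and put $n=N-1$. We can always write
$$y_i=\mu_1+B(x_i-\mu_2)+\epsilon_i \tag{1.1}$$
with $\epsilon_i$ centered and uncorrelated with $x_i$. We assume neither that $\epsilon_i$ is independent of $x_i$ nor that $E[y_i\mid x_i]$ is linear. The target is given by one of the maps

(C1) $\Lambda A=p^{-1}\mathrm{tr}(A)I$, (C2) $\Lambda A=\mathrm{diag}(A)$.

Split the sample covariance matrix $S$ into the part $M_1$ explained by the factors and the residual part $M_2$. Ikeda and Kubokawa (2015), hereafter IK, introduced the estimator
$$\beta M_1+(1-\beta)\Lambda M_1+\gamma M_2+(1-\gamma)\Lambda M_2. \tag{1.2}$$
Their Theorem 2.1 evaluates its risk for nonrandom $(\gamma,\beta)$ up to $O(n^{-1}+pn^{-2})$, for normal data and bounded $q$. They do not bound the risk with estimated weights. Under dense loadings, their main case, their estimator of $a_2=p^{-1}\mathrm{tr}\,\Sigma^2$ is shown to be consistent only for $p=o(\sqrt n)$, and they ask for a better one.

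We obtain the following results. The upper bounds assume bounded kurtosis of all linear combinations and a design condition which holds for $q\le cN$.

1. Assume also eight moments, two trace bounds taken from IK, and an average residual variance bounded away from zero. Then (1.2) with cross-validated weights has regret $o(p/N)$ whenever $N,p\to\infty$, and $O(p/N^2)$ for $p\ge N$. The latter is the order of the remainder in IK's theorem for *known* weights.
2. The order $p/N^2$ cannot be improved by any estimator when $N$ and $p/N$ are large.
3. With four moments, each factor may have its own weight. The regret is $O(N^{-1/2})$ if $a_2$ is bounded. It is $O(N^{-1/2}(1+p/N))$ for weights in $[0,1]$ if the trace bounds hold after regression on the first group of factors.
4. Under dense loadings, $a_2$ cannot be estimated consistently and uniformly unless $p=o(\sqrt N)$. By item 1, this does not prevent the oracle risk from being attained.

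The criterion is a leave-two-out variant of that of Tong *et al.* (2018), and weighting nested regressions follows the model averaging of Hansen and Racine (2012). Bounding the error of cross-validation through stability goes back to Rogers and Wagner (1978). The lower bound uses the van Trees argument (Gill and Levit (1995)).

Section 2 introduces the estimators and approximates their risk. Section 3 gives the oracle inequalities, and Section 4 the lower bounds. Section 5 contains an example and Section 6 some remarks. Proofs are in the Appendix.

## 2 Multiply Weighted Estimators and Their Risks

### 2.1 Multiply weighted estimators

For symmetric matrices put $\langle A,A'\rangle=\mathrm{tr}(AA')$ and $\|A\|^2=\langle A,A\rangle$. For a random scalar, vector or matrix put $\|X\|_a=(E\|X\|^a)^{1/a}$. In both cases (C1) and (C2), $\Lambda$ is an orthogonal projection which preserves nonnegative definiteness. Let $\Pi A=A-\Lambda A$.

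Divide the factors in advance into $k\ge1$ consecutive nonempty groups. For $0\le j\le k$, let $R_j$ be the matrix of residual sums of squares and products from regressing $y$ on a constant and the first $j$ groups. Let $R_{k+1}=0$. The matrices $M_j=(R_{j-1}-R_j)/n$ are nonnegative definite and sum to $S$. With $G_j=\Pi M_j$, define
$$\widehat\Sigma(w)=S-G(w),\qquad G(w)=\sum_{j=1}^{k+1}w_jG_j,\qquad w\in\mathcal I^{k+1}, \tag{2.1}$$
where $\mathcal I\supset[0,1]$ is a fixed compact interval. For $k=1$ this is (1.2), with $w=(1-\beta,1-\gamma)$. Write
$$\mathcal L(w)=p^{-1}\|\widehat\Sigma(w)-\Sigma\|^2,\qquad Risk(\delta)=p^{-1}E\|\delta-\Sigma\|^2,$$
$$Reg(\delta)=Risk(\delta)-\min_{w\in\mathcal I^{k+1}}Risk(\widehat\Sigma(w)).$$

Let $\Psi$ be the population residual covariance matrix after regression on the *first* group. For $k=1$ it is the matrix $\Sigma_{11.2}$ of IK. We use
$$a_1=\frac{\mathrm{tr}\,\Sigma}{p},\quad a_2=\frac{\|\Sigma\|^2}{p},\quad a_\Lambda=\frac{\|\Lambda\Sigma\|^2}{p},\quad b_1=\frac{\mathrm{tr}\,\Psi}{p},\quad b_2=\frac{\|\Psi\|^2}{p},\quad \phi_{11}=\frac{\langle\Sigma,\Psi\rangle}{p}.$$
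Note that $a_1^2\le a_\Lambda$ and $b_2\le\phi_{11}$.

### 2.2 Approximation of the risk without normality

For comparison, consider first normal data and $k=1$. By Lemma A.2 of IK, $M_1$ and $M_2$ are independent and $nM_2$ is a sum of $n-q$ independent matrices $zz^T$ with $z\sim\mathcal N_p(0,\Psi)$. Separating bias and variance gives the exact formula
$$p\,Risk=\Big\|\Pi\Big\{(\beta-1)\Sigma+(\gamma-\beta)\frac{n-q}{n}\Psi\Big\}\Big\|^2+\frac{\beta^2v(\Sigma)+v_\Lambda(\Sigma)}{n}+(\gamma^2-\beta^2)\frac{(n-q)v(\Psi)}{n^2}. \tag{2.2}$$
Here $v(A)=(\mathrm{tr}A)^2+\|A\|^2-v_\Lambda(A)$, with $v_\Lambda(A)=2\|A\|^2/p$ under (C1) and $v_\Lambda(A)=2\|\Lambda A\|^2$ under (C2).

Without normality the risk involves mixed moments of residuals and factors, so we estimate it directly. Put $\tilde x_i=(1,x_i^T)^T$. For a constant $K\ge1$, consider these conditions.

**(B1)** $q\le N-6$, and $\sum_{i=1}^{N-5}\tilde x_i\tilde x_i^T\succeq (N/K)E[\tilde x_1\tilde x_1^T]$ with probability at least $1-KN^{-6}$.

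**(B2)** $\|f\|_4\le K\|f\|_2$ for every real affine function $f$ of $(y_1,x_1)$.

**(B3)** $\|f\|_8\le K\|f\|_2$ for every such $f$.

**(B4)** $a_\Lambda\le K$ and $\phi_{11}\le K$.

Throughout, $C$ and $c$ are positive constants depending only on $K$ and $\mathcal I$.

Condition (B3) implies (B2). It holds for normal distributions and for multivariate $t$ distributions with more than eight degrees of freedom. Condition (B4) is part of IK's assumption (A2), and it allows $a_2$ to be of order $p$.

Oliveira (2016) proved that, under (B2), with probability at least $1-\varepsilon$,
$$\frac1m\sum_{i=1}^m\tilde x_i\tilde x_i^T\succeq\Big\{1-C_*K^2\sqrt{\frac{q+1+2\log(2/\varepsilon)}{m}}\Big\}E[\tilde x_1\tilde x_1^T],$$
where $C_*$ is an absolute constant. Hence (B2) implies (B1), with a larger $K$, whenever $q\le\min(cN,N-6)$.

For a pair $\alpha=\{i,i'\}$, let $W_\alpha=(y_i-y_{i'})(y_i-y_{i'})^T/2$. Let $G_j^\alpha$ be $G_j$ computed without the pair, with divisor $n-2$. Writing $\mathrm{ave}_\alpha$ for the average over all pairs, define
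$$\hat\nu_j=\mathrm{ave}_\alpha\langle G_j-G_j^\alpha,W_\alpha\rangle,\qquad CV(w)=p^{-1}\{\|G(w)\|^2-2w^T\hat\nu\}. \tag{2.3}$$

**Theorem 2.1.** *Assume (B1) and (B2). Then, with suprema over $\mathcal I^{k+1}$,*
$$E\sup_w\big|CV(w)-\{\mathcal L(w)-\mathcal L(0)\}\big|\le C\frac{a_2}{\sqrt N},$$
$$\sup_w\big|E[CV(w)]-\{Risk(\widehat\Sigma(w))-Risk(S)\}\big|\le C\frac{\sqrt k\,(\phi_{11}+a_\Lambda)}{N}.$$

For $k=1$ and under (B4), the second error is $O(N^{-1})$ for every $p$ and all loadings.

## 3 Data-Driven Estimators and Oracle Inequalities

Let $\hat w$ be a measurable minimizer of the convex quadratic function $CV$ over $\mathcal I^{k+1}$, and put $\widehat\Sigma_{CV}=\widehat\Sigma(\hat w)$. We first compare it with the weights that are best for the realized sample.

**Theorem 3.1.** *Assume (B1) and (B2). Then*
$$Risk(\widehat\Sigma_{CV})\le E\min_{w\in\mathcal I^{k+1}}\mathcal L(w)+Ca_2\min\Big(\frac{k^{3/2}}{N},\frac1{\sqrt N}\Big).$$

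For $k=1$ and bounded $a_2$, the sparse case of IK, the remainder is $O(N^{-1})$. Under dense loadings it is as large as the risk of $S$. The next two theorems remove $a_2$ from the bound by comparing with nonrandom weights, as IK do.

**Theorem 3.2.** *Assume (B1) and (B2), and let $\mathcal I=[0,1]$. Then, for every $k$,*
$$Reg(\widehat\Sigma_{CV})\le \frac C{\sqrt N}\Big(\phi_{11}+a_\Lambda+\frac pNa_1^2\Big).$$

**Theorem 3.3.** *Let $k=1$. Assume (B1), (B3) and $b_1\ge a_1/K$, and put $\rho^2=(b_2+a_\Lambda)/(pa_1^2)+1/N$. Then*
$$Reg(\widehat\Sigma_{CV})\le C\rho\,\min\Big\{\frac pNa_1^2,\ \frac1{\sqrt N}\Big(\phi_{11}+a_\Lambda+\frac pNa_1^2\Big)\Big\}.$$

Under (B4) and $b_1\ge1/K$ we have $b_1\ge ca_1$ and $\rho^2\le C(p^{-1}+N^{-1})$. This gives the main upper bound.

**Corollary 3.1.** *Let $k=1$, and assume (B1), (B3), (B4) and $b_1\ge1/K$. Then*
$$Reg(\widehat\Sigma_{CV})\le C(p^{-1/2}+N^{-1/2})\frac pN\quad\text{for all }p,\qquad Reg(\widehat\Sigma_{CV})\le C\frac p{N^2}\quad\text{for }p\ge N.$$

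IK minimize over all real $(\gamma,\beta)$. In their main case the box causes no loss. Indeed, suppose that the data are normal, $q\le N/2$, (B4) holds, $b_1\ge1/K$, $a_2\asymp p$ and $N,p\to\infty$. Up to a constant, (2.2) equals $\beta^2V_1+\gamma^2V_2+\|EG(w)\|^2$, where
$$0\le V_1=O(p^2/N),\quad V_2\asymp p^2/N,\quad \|EG_1\|\asymp p,\quad \|EG_2\|=O(\sqrt p).$$
Comparing the minimizer with $w=0$ gives in turn $\gamma=O(1)$, $\beta\to1$ and $\gamma^2\le1+o(1)$. So the unconstrained optimum eventually belongs to $\mathcal I^2$ for $\mathcal I=[-1,3]$.

## 4 Lower Bounds

Let $k=q=1$, and consider the normal strict factor model
$$y_i=\lambda x_i+\epsilon_i,\qquad x_i\sim\mathcal N(0,\theta),\qquad \epsilon_i\sim\mathcal N_p(0,I), \tag{4.1}$$
with $\epsilon_i$ independent of $x_i$. Let $\mathcal F$ consist of these distributions with $\theta_0\le\theta\le1$ and
$$\lambda\in\mathcal B=\Big\{\lambda:\ \|\lambda\|^2\ge p/2,\ \sum_i\lambda_i^4\le4p\Big\},$$
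where $\theta_0\in(0,1/2]$ is an absolute constant chosen in the proof. Members of $\mathcal F$ satisfy (B1)–(B4) with an absolute $K$, and have $b_1=1$ and $a_2\asymp p$.

**Theorem 4.1.** *There are absolute constants $c_1,C_1>0$ such that, for $N\ge C_1$ and $p\ge C_1N$, every estimator $\delta$ satisfies*
$$\sup_{\mathcal F}Reg(\delta)\ge c_1\frac p{N^2},\qquad \sup_{\mathcal F}\Big\{Risk(\delta)-E\min_{w\in\mathcal I^2}\mathcal L(w)\Big\}\ge c_1\frac pN .$$

The second bound shows that the remainder $a_2/N$ in Theorem 3.1 is unavoidable under dense loadings. The first combines with Corollary 3.1 as follows.

**Corollary 4.1.** *Let $K$ exceed a suitable absolute constant. Let $\mathcal P$ be the class of distributions, with any $q\ge1$, that satisfy the assumptions of Corollary 3.1. For $N\ge C_1$ and $p\ge C_1N$,*
$$c_1\frac p{N^2}\le\inf_\delta\sup_{\mathcal P}Reg(\delta)\le\sup_{\mathcal P}Reg(\widehat\Sigma_{CV})\le C\frac p{N^2}.$$

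A standard two-point argument answers the question that IK raise about $a_2$.

**Theorem 4.2.** *Every estimator $\hat a_2$ satisfies $\sup_{\mathcal F}P\{|\hat a_2-a_2|\ge p/(4\sqrt N)\}\ge3/8$.*

Thus the rate $O_p(pn^{-1/2})$ in Theorem 3.1 of IK is already optimal.

## 5 An Example with Many Candidate Factors

Separate weights can improve the order of the risk. Let $p=N$ and $q=\lfloor c_2N\rfloor$, with $c_2\in(0,1/2]$ small enough for (B1). Let the factors and errors be independent standard normal. Suppose that only factor $j$, with $j$ unknown, is relevant, and that its loading vector is $\lambda=p^{-1/4}(1,\dots,1)^T$. Then $\Sigma=I+\lambda\lambda^T$ and $a_2\to2$.

We have $\Pi I=0$, $\|\Pi\Sigma\|^2=p-1$ and $v(\Sigma)\sim v(I)\sim p^2$. By (2.2), the risk of (1.2) for any real $(\gamma,\beta)$ is at least
$$(1-o(1))\{(1-\beta)^2+c_2\beta^2\}\ge\frac{c_2}{1+c_2}-o(1).$$
So even the oracle version of IK's estimator has risk bounded away from zero.

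Now take $k=q$ and $\mathcal I=[-1,1]$. Here $nM_j=zz^T$ with $z=\sqrt V\lambda+g$, where $V\sim\chi^2_{N-j}$ and $g\sim\mathcal N_p(0,I)$ are independent. Choose $w_j=1-n/(N-j)$ and set all other weights to one. This gives the unbiased estimator $\Lambda S+\Pi(zz^T)/(N-j)$. Since
$$E\|zz^T-Ezz^T\|^2=O(N\|\lambda\|^4+Np\|\lambda\|^2+p^2)=O(N^{5/2}),$$
its risk is $O(N^{-1/2})$. Theorem 3.1 therefore gives $Risk(\widehat\Sigma_{CV})=O(N^{-1/2})$ without knowledge of $j$.

## 6 Concluding Remarks

We have bounded the risk of factor-based linear shrinkage with estimated weights, without normality and with many factors. For two weights, the minimax regret over $\mathcal P$ has order $p/N^2$ when $N$ and $p/N$ are large. We do not claim that the bounds are sharp for $p\ll N$ or for a growing number of groups. Whether four moments suffice for the rate $p/N^2$ is also left open, as are serial dependence and losses for the inverse matrix.

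## A Proofs

### A.1 Preliminary lemmas

We may assume $Ey_i=0$. Put $A^\sharp=A+\Lambda A$, $Z=S-\Sigma$, $\bar G_j=EG_j$ and $\tilde G_j=G_j-\bar G_j$. Define $\bar G(w)$ and $\tilde G(w)$ as in (2.1). Let $\Psi_0=\Sigma$ and $\Psi_1=\Psi$, and put
$$\tau=\mathrm{tr}\,\Sigma,\quad D=\|\Sigma\|^2,\quad t_l=\langle\Sigma,\Psi_l^\sharp\rangle,\quad T=\langle\Sigma,\Psi\rangle+\|\Lambda\Sigma\|^2+\tau^2/N.$$
Then $t_0\le2D$, $t_1\le\langle\Sigma,\Psi\rangle+\|\Lambda\Sigma\|^2$ and $D\le\tau^2\le NT$.

For $l\in\{0,1\}$, let $\epsilon_i$ now denote the population residual after $l$ groups, which has covariance $\Psi_l$. Replacing $y_i$ by $\epsilon_i$ does not change $R_j$ for $j\ge l$. In particular, $R_l\preceq\sum_i\epsilon_i\epsilon_i^T$ and $ER_l\preceq n\Psi_l$.

We use two standard inequalities. Let $H$ be a symmetric statistic of $m$ observations with values in a Euclidean space, and let $H'$ be any statistic of the first $m-1$. The Doob martingale differences of $H$ have $L^a$ norm at most $2\|H-H'\|_a$. Burkholder's inequality, whose constant is dimension-free, gives
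$$\|H-EH\|_a\le C\sqrt m\,\|H-H'\|_a,\qquad 2\le a\le8. \tag{A.1}$$
Next, $S=\mathrm{ave}_\alpha W_\alpha$ is a U-statistic. By (B2), spectral decomposition and Minkowski's inequality, for $A_1,A_2\succeq0$,
$$\|\langle W_\alpha,A_1-A_2\rangle\|_2+\sqrt N\,\|\langle Z,A_1-A_2\rangle\|_2\le C\langle A_1+A_2,\Sigma\rangle. \tag{A.2}$$

**Lemma A.1.** *Assume (B1) and (B2), and let $N-3\le m\le N$. Let $\zeta_j$ be the change in $R_{j-1}-R_j$ when observation $m$ is added to the first $m-1$. For $l\in\{0,1\}$ and nonrandom $A$,*
$$\sum_{j>l}E\langle\Pi\zeta_j,A\rangle^2\le\begin{cases}C\langle A,\Psi_l^\sharp\rangle^2&\text{if }A\succeq0,\\ C\|A\|^2\|\Psi_l\|^2&\text{if $A$ is symmetric.}\end{cases}$$

**Proof.** It suffices to show that, for every vector $u$ and $\sigma^2=u^T\Psi_lu$,
$$\sum_{j>l}E(u^T\zeta_ju)^2\le C\sigma^4. \tag{A.3}$$
Indeed, Minkowski's inequality then bounds $\{\sum_{j>l}E\langle\zeta_j,A_1-A_2\rangle^2\}^{1/2}$ by $C\langle A_1+A_2,\Psi_l\rangle$ for $A_1,A_2\succeq0$. We apply this to $(A,\Lambda A)$, or to the positive and negative parts of $\Pi A$.

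Put $z_i=u^T\epsilon_i$, $\hat\sigma^2=N^{-1}\sum_{i<m}z_i^2$ and $H=\sum_{i<m}\tilde x_i\tilde x_i^T$. Let $\mathcal G$ be the event $H\succeq(N/K)E\tilde x_1\tilde x_1^T$, and let $E_m$ denote expectation given the first $m-1$ observations.

On $\mathcal G$, write $H=LL^T$ with $L$ lower triangular, and set $\chi=L^{-1}\tilde x_m$ and $v=L^{-1}\sum_{i<m}\tilde x_iz_i$. Then $E_m\chi\chi^T\preceq(K/N)I$ and $\|v\|^2\le N\hat\sigma^2$. Split $\chi$ and $v$ into blocks $0,\dots,k$, block $0$ corresponding to the constant, and define
$$e_j=z_m-\sum_{i\le j}v_i^T\chi_i,\qquad h_j=\sum_{i\le j}\|\chi_i\|^2,\qquad \omega_j=\frac1{1+h_j},\qquad e_*=\max_j|e_j|.$$
By the updating formula of least squares, $u^TR_ju$ increases by $\omega_je_j^2$ for $l\le j\le k$. Hence $|u^T\zeta_{k+1}u|\le e_*^2$ and, for $l<j\le k$,
$$|u^T\zeta_ju|\le2e_*|v_j^T\chi_j|+e_*^2(\omega_{j-1}-\omega_j).$$
Since $\omega_j$ decreases within $[0,1]$,
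$$\sum_{j>l}(u^T\zeta_ju)^2\le8e_*^2\sum_j(v_j^T\chi_j)^2+3e_*^4.$$

By (B2), $E_m(\sum_{j=a}^bv_j^T\chi_j)^4\le C(N^{-1}\sum_{j=a}^b\|v_j\|^2)^2$ for all $a\le b$. The case $a=b$ gives $E_m\{\sum_j(v_j^T\chi_j)^2\}^2\le C\hat\sigma^4$. Móricz (1976) showed that, if $u_j\ge0$ and $E(\sum_{j=a}^bX_j)^4\le(\sum_{j=a}^bu_j)^2$ for all $a\le b$, then $E\max_b(\sum_{j\le b}X_j)^4\le C(\sum_ju_j)^2$. Thus $E_me_*^4\le C(\sigma^4+\hat\sigma^4)$. As $E\hat\sigma^4\le C\sigma^4$, the event $\mathcal G$ contributes at most $C\sigma^4$ to (A.3).

On $\mathcal G^c$, each $u^T\zeta_ju$ is a difference of two nonnegative terms. Each of the two sequences has sum over $j>l$ at most $\sum_{i\le m}z_i^2$. So $\sum_{j>l}(u^T\zeta_ju)^2\le2N\sum_{i\le m}z_i^4$. For each $i$, $\mathcal G^c$ implies that the inequality in (B1) fails for a fixed set of $N-5$ observations not containing $i$. Therefore
$$E[|z_i|^a1_{\mathcal G^c}]\le KN^{-6}E|z_i|^a\qquad(a>0), \tag{A.4}$$
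and (A.3) follows. □

Lemma A.1 and (A.1) give
$$\sum_{j>l}\mathrm{Var}\langle G_j,A\rangle\le\begin{cases}C\langle A,\Psi_l^\sharp\rangle^2/N&\text{if }A\succeq0,\\ C\|A\|^2\|\Psi_l\|^2/N&\text{if $A$ is symmetric.}\end{cases} \tag{A.5}$$
The same bounds hold for samples of size $N-1$ or $N-2$.

Define the error of the criterion and its nonlinear part by
$$\Delta_j=\hat\nu_j-\langle G_j,Z\rangle,\qquad \eta_j=\Delta_j+\langle\bar G_j,Z\rangle .$$

**Lemma A.2.** *Under (B1) and (B2), for $l\in\{0,1\}$,*
$$\sum_{j>l}E\eta_j^2\le\frac{Ct_l^2}{N^2},\qquad \sum_{j>l}\|\Delta_j\|_2\le \frac{Ct_l}{\sqrt N}.$$

**Proof.** Put $f_{j\alpha}=\langle G_j^\alpha-EG_j^\alpha,W_\alpha-\Sigma\rangle$. Then
$$\eta_j=\mathrm{ave}_\alpha\langle G_j-G_j^\alpha,\Sigma\rangle+\langle E(G_j-G_j^\alpha),Z\rangle-\mathrm{ave}_\alpha f_{j\alpha}. \tag{A.6}$$
The matrix $n(G_j-G_j^\alpha)$ is a sum of two increments of the type $\Pi\zeta_j$, minus $2G_j^\alpha$. For $A\succeq0$, we have $\sum_{j>l}|\langle G_j^\alpha,A\rangle|\le(n-2)^{-1}\sum_i\epsilon_i^TA^\sharp\epsilon_i$. So Lemma A.1 and (B2) give
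$$\sum_{j>l}E\langle G_j-G_j^\alpha,A\rangle^2\le C\langle A,\Psi_l^\sharp\rangle^2/N^2.$$
Taking $A=\Sigma$ bounds the first term of (A.6). Let $W'$ be a copy of $W_\alpha$ independent of the sample. By Jensen's inequality, the second term has second moment at most $E\langle G_j-G_j^\alpha,W'\rangle^2$. It is bounded by taking $A=W'$ and using (A.2).

For the third term, note that the proportion of intersecting $(\alpha,\alpha')$ is at most $4/N$. Hence, with $\alpha$ and $\alpha'$ disjoint,
$$E(\mathrm{ave}_\alpha f_{j\alpha})^2\le\frac4NEf_{j\alpha}^2+|Ef_{j\alpha}f_{j\alpha'}|.$$
Conditioning on $W_\alpha$ in (A.5) gives $\sum_{j>l}Ef_{j\alpha}^2\le Ct_l^2/N$.

Let $H_j$ be $\Pi(R_{j-1}-R_j)/(n-2)$ computed without $\alpha\cup\alpha'$. Each matrix $W_\alpha-\Sigma$ is centered given the observations outside $\alpha$. Therefore
$$Ef_{j\alpha}f_{j\alpha'}=E\big[\langle G_j^\alpha-H_j,W_\alpha-\Sigma\rangle\langle G_j^{\alpha'}-H_j,W_{\alpha'}-\Sigma\rangle\big].$$
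This is at most $E\langle G_j^\alpha-H_j,W_\alpha\rangle^2$ in absolute value. The matrix $(n-2)(G_j^\alpha-H_j)$ is a sum of two increments independent of $W_\alpha$. By Lemma A.1, the sum over $j>l$ is at most $Ct_l^2/N^2$. This proves the first claim.

Finally, (A.2) gives $\sum_{j>l}\|\langle\bar G_j,Z\rangle\|_2\le C\langle (ER_l/n)^\sharp,\Sigma\rangle/\sqrt N\le Ct_l/\sqrt N$. The second claim follows because $k+1\le N$. □

The sums $\hat\nu_S=\sum_j\hat\nu_j$, $\Delta_S=\sum_j\Delta_j$ and $\eta_S=\sum_j\eta_j$ do not depend on the grouping. Lemma A.2 with $k=1$ gives $\|\eta_S\|_2\le CD/N$.

Let $U_a$ be the average of $\langle\Pi W_\alpha,\Pi W_{\alpha'}\rangle$ over $|\alpha\cap\alpha'|=a$, and let $\pi_a$ be the proportion of such $(\alpha,\alpha')$. Then
$$\hat\nu_S=\|\Pi S\|^2-U_0=\pi_1(U_1-U_0)+\pi_2(U_2-U_0),\qquad\pi_1+\pi_2\le4/N. \tag{A.7}$$
As $EU_0=\|\Pi\Sigma\|^2$, we obtain $E\Delta_S=0$. Also $|U_a|\le\mathrm{ave}_\alpha\|W_\alpha\|^2$, so that $|\hat\nu_S|\le CN^{-2}\sum_i\|y_i\|^4$.

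### A.2 Proofs of Theorems 2.1 and 3.1

Expanding the loss gives
$$p\{\mathcal L(w)-\mathcal L(0)-CV(w)\}=2w^T\Delta=2w_1\Delta_S+2\sum_{j\ge2}(w_j-w_1)\Delta_j. \tag{A.8}$$
The first claim of Theorem 2.1 follows from Lemma A.2 with $l=0$. The second follows from $E\Delta_S=0$, $E\Delta_j=E\eta_j$ and Lemma A.2 with $l=1$. □

For $w\in\mathcal I^{k+1}$ put $d=\hat w-w$. The first-order condition for $\hat w$ gives $p\{CV(\hat w)-CV(w)\}\le-\|G(d)\|^2$. Hence
$$p\{\mathcal L(\hat w)-\mathcal L(w)\}\le2d^T\Delta-\|G(d)\|^2. \tag{A.9}$$
The right side is at most $C\sum_j|\Delta_j|$, which gives the rate $N^{-1/2}$ in Theorem 3.1.

For the other rate, let $P$ be the orthogonal projection onto the span of $\bar G_1,\dots,\bar G_{k+1}$. Then
$$d^T\Delta=d^T\eta-\langle G(d),PZ\rangle+\langle P\tilde G(d),PZ\rangle.$$
So the right side of (A.9) is bounded, uniformly in $w$, by
$$C\sum_j|\eta_j|+\|PZ\|^2+C\|PZ\|\sum_j\|P\tilde G_j\|.$$
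Apply (A.2) and (A.5) to an orthonormal basis of the span. Both $E\|PZ\|^2$ and $\sum_jE\|P\tilde G_j\|^2$ are at most $CkD/N$. By the Cauchy–Schwarz inequality and Lemma A.2, the display has mean at most $Ck^{3/2}D/N$. □

### A.3 Proof of Theorem 3.2

Put $\delta=\sum_{j\ge2}|\Delta_j|$, so that $E\delta\le CT/\sqrt N$. By (A.8), (A.9) and $E\Delta_S=0$,
$$p\,Reg(\widehat\Sigma_{CV})\le2E[\hat w_1\Delta_S]+4E\delta. \tag{A.10}$$
The error $\Delta_S$ is large under dense loadings. We show that $\hat w_1$ is then correspondingly small.

If $\hat w_1>0$, the first-order condition gives $\langle G_1,G(\hat w)\rangle\le\hat\nu_1$. Since all $M_j\succeq0$ and the weights lie in $[0,1]$, the left side is at least $\hat w_1\|M_1\|^2-\|\Lambda S\|^2$. With $\widehat\Psi=R_1/n$, we also have
$$\|S\|^2\le\|M_1\|^2+2\langle S,\widehat\Psi\rangle,\qquad \hat\nu_1=\hat\nu_S-\langle\Pi\widehat\Psi,Z\rangle-\sum_{j\ge2}\Delta_j .$$
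Take $l=1$, and let $S^\circ=n^{-1}\sum_iy_iy_i^T\succeq S$ and $\Psi^\circ=n^{-1}\sum_i\epsilon_i\epsilon_i^T\succeq\widehat\Psi$. Combining the above, and noting that the case $\hat w_1=0$ is trivial, we obtain
$$\hat w_1\|S\|^2\le CX+\delta,\qquad X=\langle (S^\circ+\Sigma)^\sharp,\Psi^\circ\rangle+\|\Lambda S^\circ\|^2+N^{-2}\sum_i\|y_i\|^4. \tag{A.11}$$
The variable $X$ is a sum of nonnegative terms, each involving at most two observations. Separating equal and distinct indices gives $EX\le CT$.

Let $\xi=\max\{0,\langle\Sigma,\Sigma-S\rangle\}\in[0,D]$. We need two facts about $\xi$.

First, $\langle\Sigma,S\rangle$ is a U-statistic whose kernel is nonnegative, with mean $D$ and second moment at most $CD^2$. Write it as an average of means of $\lfloor N/2\rfloor$ independent kernels, as in Hoeffding (1963). Jensen's inequality, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and Markov's inequality then give $P(\xi>D/2)\le e^{-cN}$.

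Second, deleting a pair $\alpha$ decreases $R_0$. So $\xi\le|\langle\Sigma,\Sigma-R_0^\alpha/n\rangle|$, where $R_0^\alpha$ is computed without the pair. This bound is independent of the pair and has mean at most $CD/\sqrt N$. Applying it to each term of $X$ gives $E[X\xi]\le CTD/\sqrt N$.

On $\{\xi\le D/2\}$ we have $\|S\|^2\ge D/4$. Using (A.11) and $D\le NT$, we obtain
$$E\hat w_1\le CT/D,\qquad E[\hat w_1\xi]\le CD^{-1}(E[X\xi]+DE\delta)+De^{-cN}\le CT/\sqrt N .$$
Finally, $\Delta_S=\eta_S-\langle\Pi\Sigma,Z\rangle\le|\eta_S|+\xi+|\langle\Lambda\Sigma,Z\rangle|$. By (A.2), the last term has mean at most $C\|\Lambda\Sigma\|^2/\sqrt N$. Moreover,
$$E[\hat w_1|\eta_S|]\le(E\hat w_1)^{1/2}\|\eta_S\|_2\le C\sqrt{TD}/N\le CT/\sqrt N.$$
Substitution into (A.10) completes the proof. □

### A.4 Proof of Theorem 3.3

**Lemma A.3.** *Assume (B1) and (B3). Let $l\in\{0,1\}$ and $m\in\{N-1,N\}$. The change in $R_l$ on adding observation $m$ has the form $rr^T$, with $\|u^Tr\|_8^2\le Cu^T\Psi_lu$ for every $u$. If the symmetric matrix $A$ depends only on the first $m-1$ observations, then*
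$$\|r^TAr\|_2\le C\|A\|_4\big(\|\Psi_l\|+\tau/\sqrt N\big).$$

**Proof.** The old residual space has codimension at most one in the new one. This gives the form $rr^T$, with $rr^T\preceq\sum_{i\le m}\epsilon_i\epsilon_i^T$. On $\mathcal G^c$, (A.4) now gives $\|u^Tr\,1_{\mathcal G^c}\|_8^2\le Cu^T\Psi_lu/\sqrt N$. Hence $\|rr^T1_{\mathcal G^c}\|_4\le C\tau/\sqrt N$, and both claims hold on this event.

On $\mathcal G$, $r=e/\sqrt{1+h_l}$, where $e$ is the error in predicting $\epsilon_m$ from the regression on the first $m-1$ observations. Given these observations, $e$ is affine in $(y_m,x_m)$, and
$$E_mee^T\preceq\Psi_l+KN^{-1}\sum_{i<m}\epsilon_i\epsilon_i^T=:\Phi .$$
Condition (B3) gives $E_m(u^Te)^8\le C(u^T\Phi u)^4$ and $E_m(e^TAe)^2\le C\|A\|^2\|\Phi\|^2$. It remains to note that $\|u^T\Phi u\|_4\le Cu^T\Psi_lu$ and, by (A.1), $\|\Phi\|_4\le C(\|\Psi_l\|+\tau/\sqrt N)$. □

Put $s^2=\|\Psi\|^2+\|\Lambda\Sigma\|^2+\tau^2/N$. Then $\rho=s/\tau\ge N^{-1/2}$, $s^2\le T$ and $t_1\le2\tau s$. We must show that
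$$p\,Reg(\widehat\Sigma_{CV})\le C\rho\min(\tau^2/N,\ T/\sqrt N). \tag{A.12}$$
Let $C_0$ be a large constant depending on $K$. If $D\le C_0s^2$, then $D/N\le C\min(s\tau,T)/N$, and Theorem 3.1 gives (A.12).

Assume from now on that $D>C_0s^2$. Then $N>C_0$, $\|\bar G_2\|\le s$ and $\|\bar G_1\|\ge\sqrt D-2s\ge\sqrt D/2$.

**Step 1: moments.** Let $Y_l=\Pi(R_l-ER_l)/n$, so that $\tilde G_1=Y_0-Y_1$ and $\tilde G_2=Y_1$. Lemma A.3 and (A.1) give
$$\|Z\|_4+\|Y_l\|_4\le C\tau/\sqrt N,\qquad \|\langle Y_l,A\rangle\|_4\le C\|A\|\|\Psi_l\|/\sqrt N. \tag{A.13}$$
Put $\Gamma_{ij}=\langle\tilde G_i,\tilde G_j\rangle-E\langle\tilde G_i,\tilde G_j\rangle$. We claim that
$$\|\Gamma_{11}\|_2\le C\tau\sqrt D/N,\qquad\|\Gamma_{12}\|_2+\|\Gamma_{22}\|_2\le C\tau s/N. \tag{A.14}$$

Write $Y_l=Y_l'+\Pi\xi_l/n$. Here $Y_l'$ uses the first $N-1$ observations, and $\xi_l$ is the centered increment of $R_l$. Then
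$$\langle Y_l,Y_{l'}\rangle-\langle Y_l',Y_{l'}'\rangle=\frac{\langle Y_l',\xi_{l'}\rangle+\langle Y_{l'}',\xi_l\rangle}{n}+\frac{\langle\Pi\xi_l,\Pi\xi_{l'}\rangle}{n^2}.$$
The last term has $L^2$ norm at most $C\tau^2/N^2\le C\tau s/N^{3/2}$. Lemma A.3 gives
$$\|\langle Y_l',\xi_1\rangle\|_2\le C\tau s/\sqrt N,\qquad \|\langle Y_0',\xi_0\rangle\|_2\le C\tau\sqrt{D/N}.$$
For the remaining term, the increment of $R_0$ is $(n/N)(y_N-\bar y')(y_N-\bar y')^T$, where $\bar y'$ is the mean of the first $N-1$ observations. So $\xi_0$ differs from $y_Ny_N^T-\Sigma$ by at most $C\tau/\sqrt N\le Cs$ in $L^4$. Conditioning on $y_N$ in (A.5) gives
$$\|\langle Y_1',\xi_0\rangle\|_2\le C(t_1+\tau s)/\sqrt N\le C\tau s/\sqrt N.$$
Now (A.1) proves (A.14).

**Step 2: curvature.** Let $l=1$ and $Y=N^{-1}\sum_i(\epsilon_i\epsilon_i^T-\Psi)$. Let $rr^T$ be the last increment of $R_1$. By symmetry and independence,
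$$nE\langle\tilde G_2,Y\rangle=E\langle\Pi(rr^T),\epsilon_N\epsilon_N^T-\Psi\rangle\ge E(r^T\epsilon_N)^2-Cs^2.$$
Here we used Lemma A.3 to obtain $|E\langle rr^T,\Pi\Psi\rangle|\le C\|\Psi\|^2$ and, under (C1) or (C2), $E\langle\Lambda(rr^T),\epsilon_N\epsilon_N^T\rangle\le C\|\Lambda\Psi\|^2$.

On $\mathcal G$ we have $E_N[e^T\epsilon_N]=\mathrm{tr}\,\Psi$ and $E_Nh_1\le K$. The Cauchy–Schwarz inequality gives $E_N(r^T\epsilon_N)^2\ge(\mathrm{tr}\,\Psi)^2/(1+K)\ge c\tau^2$. For large $C_0$, it follows that $E\langle\tilde G_2,Y\rangle\ge c\tau^2/N$. Since $\|Y\|_2\le C\tau/\sqrt N$, we obtain $\|\tilde G_2\|_2\ge c\tau/\sqrt N$.

Let $\hat J_{ij}=\langle G_i,G_j\rangle$ and $J=E\hat J$. For nonrandom $d\in\mathbb R^2$, put $|d|_J^2=d^TJd=\|\bar G(d)\|^2+\|\tilde G(d)\|_2^2$. Then
$$\tfrac12\sqrt D|d_1|\le|d|_J+s|d_2|,\qquad c\tau|d_2|/\sqrt N\le|d|_J+C\tau|d_1|/\sqrt N .$$
Substitute the first inequality into the second and take $C_0$ large. This gives
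$$\kappa(d):=\sqrt D|d_1|+s|d_2|\le C\rho\sqrt N|d|_J,\qquad |d_1|+|d_2|\le C\sqrt N|d|_J/\tau. \tag{A.15}$$

**Step 3: the first bound in (A.12).** We have
$$d^T(\hat J-J)d'=\langle\bar G(d),\tilde G(d')\rangle+\langle\tilde G(d),\bar G(d')\rangle+d^T\Gamma d'.$$
By (A.13), the first term has $L^2$ norm at most $C|d|_J\kappa(d')/\sqrt N$, and the second is symmetric to it. By (A.14), the third has norm at most $C\tau\kappa(d)(|d_1'|+|d_2'|)/N$. Hence (A.15) gives
$$\|d^T(\hat J-J)d'\|_2\le C\rho|d|_J|d'|_J. \tag{A.16}$$
By Chebyshev's inequality, the event $\Omega=\{\hat J\succeq J/2\}$ satisfies $P(\Omega^c)\le C\rho^2$.

Put $\nu_j=E\langle G_j,Z\rangle$, so that $|\nu_j|\le C\tau^2/N$. The oracle $w^*$ minimizes $w^TJw-2w^T\nu$ over $\mathcal I^2$. Comparison with $w=0$ gives $|w^*|_J\le C\tau/\sqrt N$.

Since $\hat\nu_j-\nu_j=\eta_j+\Gamma_{j1}+\Gamma_{j2}$, Lemma A.2 and (A.14) give
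$$\|d^T\eta\|_2+\|d^T(\hat\nu-\nu)\|_2\le C\tau\kappa(d)/N\le C\rho\tau|d|_J/\sqrt N. \tag{A.17}$$
Thus $g=\hat\nu-\nu-(\hat J-J)w^*$ satisfies $Eg^TJ^{-1}g\le C\rho^2\tau^2/N$, and so does $\eta$.

From now on let $d=\hat w-w^*$. The feasible set is a product of intervals, so the first-order conditions for $\hat w$ and $w^*$ give
$$d_j(\hat Jd)_j\le d_jg_j,\qquad j=1,2. \tag{A.18}$$
Summing over $j$ yields $|d|_J^2\le4g^TJ^{-1}g$ on $\Omega$. Consequently, by (A.15) and the boundedness of $d$,
$$E[|d|_J^21_\Omega]\le C\rho^2\tau^2/N,\qquad \|d_2\|_2\le C\rho. \tag{A.19}$$

Since $CV(\hat w)\le0$, we have $\|G(\hat w)\|^2\le2\hat w^T\hat\nu$. Together with (A.13) and (A.17), this gives $\|p\mathcal L(\hat w)\|_2\le C\tau^2/N$. By (A.9), for every event $\Omega'$,
$$p\,Reg(\widehat\Sigma_{CV})\le2E[|d^T\Delta|1_{\Omega'}]+C(\tau^2/N)\{1-P(\Omega')\}^{1/2}. \tag{A.20}$$
Take $\Omega'=\Omega$ and use $|d^T\Delta|\le|d|_J\{\|Z\|+(\eta^TJ^{-1}\eta)^{1/2}\}$. Then (A.19) gives the bound $C\rho\tau^2/N$.

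**Step 4: the second bound in (A.12).** We estimate $d_1$ more precisely. Since $0\preceq EM_1\preceq\Sigma$ and $0\preceq EM_2\preceq\Psi$, (A.5) bounds the $L^2$ norms of $\langle\bar G_1,\tilde G_2\rangle$ and $\langle\tilde G_1,\bar G_2\rangle$ by $Ct_1/\sqrt N$. With (A.13) and (A.14), this gives
$$|J_{12}|\le CT,\qquad\|\hat J_{12}-J_{12}\|_2\le C\rho T .$$
Also $D/4\le J_{11}\le CD$. The first-order condition for $w_1^*$ gives $|w_1^*|\le C(|\nu_1|+|J_{12}|)/D\le CT/D$, and (A.16) gives $\|\hat J_{11}-J_{11}\|_2\le C\rho D$.

By (B3), each $U_a$ in (A.7) has standard deviation at most $C\tau^2/\sqrt N$. Hence $\|\hat\nu_S-\nu_1-\nu_2\|_2\le C\tau^2/N^{3/2}\le C\rho T$. By (A.17), $\|\hat\nu_2-\nu_2\|_2\le C\tau s/N\le C\rho T$. Combining these bounds with (A.19), we obtain
$$\|g_1\|_2+\|d_2\hat J_{12}\|_2\le C\rho T.$$

Let $\Omega'=\{\hat J_{11}\ge D/16\}$. Its complement requires $|\langle\tilde G_1,\bar G_1\rangle|\ge\|\bar G_1\|\sqrt D/4$. By the fourth-moment bound in (A.13), this has probability at most $CN^{-2}$. By (A.18) with $j=1$,
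$$\|d_11_{\Omega'}\|_2\le16D^{-1}(\|g_1\|_2+\|d_2\hat J_{12}\|_2)\le C\rho T/D.$$
Finally, (A.20) and Lemma A.2 give
$$p\,Reg(\widehat\Sigma_{CV})\le C\Big(\frac{\rho T}{D}\,\frac D{\sqrt N}+\rho\frac{t_1}{\sqrt N}+\frac{\tau^2}{N^2}\Big)\le C\frac{\rho T}{\sqrt N}.\qquad\square$$

### A.5 Proofs of Theorems 4.1 and 4.2

Give $\theta$ and $\lambda$ independent priors. Let $\lambda\sim\mathcal N_p(0,I)$, and let $\theta/\theta_0$ have density $30(u-1)^2(2-u)^2$ on $[1,2]$. Denote the density of $\theta$ by $\pi$, and put $m_j=E\theta^j$ and $\psi=(\theta^2\pi)'/\pi$. By scaling, $E\psi^2=C_2\theta_0^2$ for a finite absolute constant $C_2$. Fix $\theta_0\le1/2$ with $4C_2\theta_0\le1$.

Put $\kappa_p=E\|\Pi(\lambda\lambda^T)\|^2$. It equals $(p+2)(p-1)$ under (C1) and $p(p-1)$ under (C2). The remainders in the expansions below do not depend on $p$.

**The Bayes risk.** We estimate $\Pi\Sigma=\theta\Pi(\lambda\lambda^T)$. Put $V=\sum_ix_i^2\sim\theta\chi_N^2$, $\omega=V^2/(1+V)^2$ and $\hat\theta=E[\theta\mid V]$.

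Given the data, $\theta$ and $\lambda$ are independent, and $\lambda\sim\mathcal N_p(\bar\lambda,I/(1+V))$ with $\bar\lambda=\sum_ix_iy_i/(1+V)$. Given $V$, we have $\bar\lambda\sim\mathcal N_p(0,\sqrt\omega I)$. As $\Pi I=0$, the Bayes estimator is $\hat\theta\,\Pi(\bar\lambda\bar\lambda^T)$. Its risk is $\kappa_pB_N$, where
$$B_N=E\theta^2-E\omega\hat\theta^2=E\theta^2(1-\omega)+E\omega(\hat\theta-\theta)^2.$$
Since $1-\omega=2/V-3/V^2+O(V^{-3})$, the inverse moments of $\chi^2_N$ give
$$E\theta^2(1-\omega)=\frac{2m_1}N+\frac{4m_1-3}{N^2}+O(N^{-3}).$$

Let $f$ be the density of $V$ given $\theta$, and put
$$\xi=\frac{\partial_\theta(\theta^2\pi f)}{\pi f}=\frac{V-N\theta}2+\psi .$$
Integration by parts in $\theta$ gives $E[\omega(\hat\theta-\theta)\xi]=E\omega\theta^2=m_2-2m_1/N+O(N^{-2})$.

We have $E\xi^2=Nm_2/2+E\psi^2$. Also $E(1-\omega)\xi^2\to m_1$, because $N(1-\omega)\to2/\theta$ in $L^2$ given $\theta$, uniformly on the support of $\pi$. By the Cauchy–Schwarz inequality,
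$$E\omega(\hat\theta-\theta)^2\ge\frac{(E\omega\theta^2)^2}{E\omega\xi^2}=\frac{2m_2}N-\frac{4m_1+4E\psi^2}{N^2}+o(N^{-2}).$$
Therefore
$$B_N\ge\frac{2(m_1+m_2)}N-\frac{3+4E\psi^2}{N^2}+o(N^{-2}). \tag{A.21}$$

**The oracle risk.** Take $\gamma=0$. We have $M_1=(V'/n)\hat\lambda\hat\lambda^T$, where $V'\sim\theta\chi_n^2$ and $\hat\lambda\mid\lambda,V'\sim\mathcal N_p(\lambda,I/V')$. If $\beta$ depends only on $(\theta,V')$ and $\varphi=\beta V'/n$, then
$$E\|\beta\Pi M_1-\Pi\Sigma\|^2=\kappa_pE[\varphi^2(1+1/V')^2-2\varphi\theta+\theta^2]. \tag{A.22}$$
Put $A_\theta=E[(V'+1)^2\mid\theta]/n^2=\theta^2+2(\theta^2+\theta)/n+n^{-2}$, and choose $\beta=\theta^2/A_\theta\in[0,1]$. This weight is nonrandom given the parameters. The expectation on the right of (A.22) becomes
$$E\frac{\theta^2(A_\theta-\theta^2)}{A_\theta}=\frac{2(m_1+m_2)}n+\frac{1-4E(\theta+1)^2}{n^2}+O(n^{-3}).$$
Since $n=N-1$, this equals
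$$\frac{2(m_1+m_2)}N-\frac{3+6m_1+2m_2}{N^2}+O(N^{-3}).$$
It is smaller than (A.21) by at least $(6m_1-4E\psi^2+o(1))/N^2\ge(5\theta_0+o(1))/N^2$.

**Restriction to $\mathcal F$.** Given $\delta$, project $\Pi\delta$ onto the ball of radius $2p$ centered at zero. On $\mathcal F$ this ball contains $\Pi\Sigma$, so the error does not increase. The probability $P(\lambda\notin\mathcal B)$ decreases faster than any power of $p$. Hence $\{\lambda\notin\mathcal B\}$ contributes $o(1)$ to the Bayes risk of the projected estimator.

On $\mathcal F$, the remaining part of the oracle's error is $E\|\Lambda Z\|^2\le2\sum_i\Sigma_{ii}^2/n\le20p/n$. Averaging over $\{\lambda\in\mathcal B\}$ gives
$$P(\lambda\in\mathcal B)\sup_{\mathcal F}p\,Reg(\delta)\ge\frac{\kappa_p(5\theta_0+o(1))}{N^2}-\frac{20p}n-o(1).$$
For $C_1$ large, this proves the first claim of Theorem 4.1.

For the second claim, use the random weight $\beta=\min(1,n\theta/V')$, so that $\varphi=\min(V'/n,\theta)$. The expectation on the right of (A.22) is then
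$$E(\varphi-\theta)^2+E\varphi^2(2/V'+1/V'^2)=(m_2+2m_1+o(1))/N.$$
This is smaller than (A.21) by $(m_2+o(1))/N$, and the same restriction argument applies. □

For Theorem 4.2, take $\lambda=(1,\dots,1)^T$ and $\theta\in\{1,1-u\}$ with $u=1/(2\sqrt N)$. Then $a_2=1+2\theta+p\theta^2$, so the two values of $a_2$ differ by at least $p/(2\sqrt N)$. The Kullback–Leibler divergence between the two samples is
$$\frac N2\{-u-\log(1-u)\}\le\frac{Nu^2}{2}=\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The two error probabilities therefore sum to at least $3/4$. □
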